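# On the Worst-Case Length of Optimal Teachers for Randomized Learners with Infinite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Balbach and Zeugmann, a teacher is optimal if it minimizes the expected number of rounds until a randomized learner reaches the target. The present paper asks how many rounds such a teacher needs in the worst case, when the learner has infinite memory and gives feedback.

We show that, on every finite concept class, the worst case of every optimal teacher is at most the square of its expected teaching time. It is therefore at most $k^2$ for a target of teaching dimension $k$. Conversely, for every large $k$ we construct a class and a target of teaching dimension at most $k$ on which every exactly optimal teacher needs $\Omega(k^2/\log^2 k)$ rounds with positive probability. Without feedback the worst case is at most $2k-1$.

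## 1. Introduction

A teacher can be judged by its worst case or by its average case. The first view leads to the teaching dimension of Shinohara and Miyano [9] and Goldman and Kearns [5], the least number of examples that single out the target. The second view leads to the model of Balbach and Zeugmann [1, 3]. There a learner replaces each refuted hypothesis by a random consistent one, and an optimal teacher minimizes the expected number of rounds.

Let us consider a learner that remembers all examples and shows its hypothesis to the teacher. If the target has teaching dimension $k$, then a smallest teaching set guarantees success within $k$ rounds, and no teacher needs fewer than $k/2$ rounds on average [1, Lemma 1]. So optimizing the average gains at most a factor of two. How much does it lose in the worst case?

Balbach and Zeugmann prove two facts about this question. Some optimal teacher always finishes within $|X|$ rounds, where $X$ is the instance space [1, Fact 6]. And there is a target of teaching dimension three for which no optimal teacher finishes within three rounds [1, Fact 7]. These facts leave open whether the worst case is bounded by any function of $k$. We know of no earlier bound of this kind, and of no earlier superlinear example.

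We determine the worst case up to a factor $O(\log^2 k)$.

* Every optimal teacher finishes within $E^2\le k^2$ rounds, where $E$ is the optimal expected teaching time (Theorem 1).
* For every large $k$, there is a target of teaching dimension at most $k$ for which every optimal teacher takes $\Omega(k^2/\log^2k)$ rounds with positive probability (Theorem 4).

Feedback is responsible for the nearly quadratic growth, since without it the bound is $2k-1$ (Fact 3). The upper bound also makes optimal teachers computable in polynomial time for every fixed teaching dimension (Corollary 2), although the general problem is $\mathcal{NP}$-hard [1].

Section 2 turns teaching into an online covering problem. Section 3 shows that every wrong hypothesis has a counterexample that saves $\Omega(1/k)$ rounds on average. Section 4 constructs hypotheses for which no counterexample saves much more. Section 5 arranges nearly $k^2$ of them in a single run.

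Several other lines of work are related. The learner with memory size one and no feedback is treated in [2]. Chen *et al.* [4] study the benefit of feedback for learners with preferences. Online set cover with random arrivals has been studied by Grandoni *et al.* [6] and by Gupta, Kehne and Levin [7]. They bound the expected cost of efficient algorithms, whereas we bound the worst case of exactly optimal ones. Our recursion (1) is the optimality equation of the Markov decision process in [1]. Representing repeated uniform choices by a single random order is a standard device.

## 2. Preliminaries

### 2.1. *Notations*

We write $[1,n]$ for $\{1,\dots,n\}$. Let $X$ be a finite instance space, $\mathcal C\subseteq 2^X$ a concept class and $c^*\in\mathcal C$ the target. An *example* is an instance together with its label under $c^*$. It *refutes* the concepts that label the instance differently. A *teaching set* is a set of examples refuting all concepts except $c^*$, and $TD(c^*)$ is the least size of a teaching set.

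We use Hoeffding's inequality [8]: a sum of $m$ independent indicator variables deviates from its mean by more than $\eta m$ in a given direction with probability at most $e^{-2\eta^2m}$.

### 2.2. *The Teaching Model*

We use the infinite-memory learners of [1]. In each round the teacher gives one example. If it refutes the current hypothesis, the learner draws a new one uniformly from the concepts consistent with all examples so far. Otherwise the hypothesis is kept. The first example always causes a draw.

The learner $L_\infty^+$ shows its hypothesis after every round, and $L_\infty^-$ shows nothing. A teacher is a deterministic rule that chooses the next example from what it has seen. The *teaching time* is the first round after which the hypothesis is $c^*$. A teacher is *optimal* if it minimizes the expected teaching time. For $L_\infty^+$ this minimum is denoted by $E_\infty^+(c^*)$. For both learners the minimum is at most $TD(c^*)$, provided $|\mathcal C|\ge2$, which we assume.

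DEFINITION 1. *The* length *of a teacher is the supremum of the teaching times that occur with positive probability.*

### 2.3. *Teaching as Online Covering*

A *set system* is a finite set $U_0$ of *elements* with a finite family $\mathcal Z$ of subsets covering it. Members of $\mathcal Z$ with different names may coincide as sets. A class and a target yield a set system: let $U_0=\mathcal C\setminus\{c^*\}$, and identify each example with the set of concepts it refutes. Teaching sets are then covers.

For $U\subseteq U_0$ define $W(\emptyset)=0$ and

$$
W(U)=\frac1{|U|+1}\sum_{g\in U}\Bigl(1+\min_{z\in\mathcal Z,\ g\in z}W(U\setminus z)\Bigr).\tag{1}
$$

A set attaining the minimum is *best for $g$ in $U$*. We define the *slack* of a set $z$ and of an element $g\in U$ by

$$
s_U(z)=1+W(U\setminus z)-W(U),\qquad s_U(g)=\min_{z\ni g}s_U(z).
$$

For $g\notin U$ we put $s_U(g)=0$.

LEMMA 1. *Let $U\subseteq U_0$ and $z\in\mathcal Z$, and let $w=|z\cap U|$.*

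(a) *$W(U)\le W(U\setminus z)+\frac w{w+1}$, that is, $s_U(z)\ge\frac1{w+1}$.*

(b) *If $U'\subseteq U$, then $W(U')\le W(U)$.*

(c) *$\sum_{g\in U}s_U(g)=W(U)$.*

*Proof.* We prove (a) and then (b) by induction on $|U|$.

For (a), let $U'=U\setminus z$ and $m=|U'|$. In the sum in (1), each of the $w$ terms with $g\in z$ is at most $1+W(U')$. For $g\in U'$ and $y\ni g$, induction gives $W(U\setminus y)\le W(U'\setminus y)+\frac w{w+1}$. Hence the other terms add up to at most $(m+1)W(U')+\frac{mw}{w+1}$. The whole sum is at most $(w+m+1)\bigl(W(U')+\frac w{w+1}\bigr)$, as required.

For (b), the terms with $g\in U'$ add up to at least $(|U'|+1)W(U')$ by induction. Every other term is at least $W(U)$ by (a). Thus

$$(|U|+1)W(U)\ge(|U'|+1)W(U')+(|U|-|U'|)W(U),$$

which gives (b).

For (c), note that the term of $g$ in (1) equals $W(U)+s_U(g)$. ∎

By (a), $W(U)$ is at most the number of sets needed to cover $U$. By (b), adding to $\mathcal Z$ a subset of one of its members does not change $W$.

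Now give every element, and also the target, an independent *arrival time* that is exponentially distributed with mean one. A *policy* watches the arrivals in order. Each arrival of an element is a *step*, in which the policy may buy finitely many sets. At the end of the step, the arriving element must be covered by the sets bought so far. The process ends when the target arrives. Given the past, the next arrival is uniform among the outstanding ones, and the remaining waiting times are again independent and exponential.

Fix $V\subseteq U_0$ and a family $\mathcal Y\subseteq\mathcal Z$ that includes all sets meeting $V$. Suppose that in some step $g$ arrives, $q$ sets from $\mathcal Y$ are bought, and the uncovered part of $V$ changes from $V'$ to $V''$. The *regret on $V$* of this step is

$$q+W(V'')-W(V')-s_{V'}(g).$$

LEMMA 2. *The regret of a step is nonnegative. It is zero iff either $g\notin V'$ and $q=0$, or $g\in V'$, $q=1$ and the set bought is best for $g$ in $V'$. The expected number of purchases from $\mathcal Y$ equals $W(V)$ plus the expected total regret on $V$.*

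*Proof.* Order the $q$ sets so that the first one contains $g$ if $g\in V'$. Then $q+W(V'')-W(V')$ is the sum of their successive slacks, each of which is positive by Lemma 1(a). This proves the first two statements.

Consider the number of purchases from $\mathcal Y$ so far, minus the regret so far, plus $W(V')$ for the currently uncovered part $V'$. Drop the last term when the target arrives. This quantity starts at $W(V)$. It changes by $s_{V'}(g)$ when $g$ arrives and by $-W(V')$ when the target arrives. By Lemma 1(c) its expected change is zero, which proves the last statement. ∎

So $W(U)$ is the least expected cost of a policy for $U$. Lemma 2 also shows that $W$ is *additive*: if no set meets both $V_1$ and $V_2$, then $W(V_1\cup V_2)=W(V_1)+W(V_2)$.

LEMMA 3. *We have $E_\infty^+(c^*)=1+\min_zW(U_0\setminus z)$. A teacher for $L_\infty^+$ is optimal iff its first example attains this minimum and, after every history of positive probability that ends in a hypothesis $h\ne c^*$, it gives a set that is best for $h$ in the set of unrefuted elements.*

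*Proof.* Let the learner always hypothesize the earliest arriving concept among the consistent ones. It then keeps a hypothesis until that hypothesis is refuted. Given the history, the other consistent concepts are in uniformly random order, so each new hypothesis is uniform among the consistent concepts. This learner therefore behaves like $L_\infty^+$.

A teacher with finite expected teaching time and first example $z$ is now a policy for $U_0\setminus z$. The examples given while the hypothesis is $g$ are the purchases at the arrival of $g$. Conversely, always buying a best set can be carried out by a teacher. Apply Lemma 2. ∎

In particular, optimal teachers always refute the current wrong hypothesis. That some optimal teacher does so is Theorem 12 of [1].

## 3. The Upper Bound

A hypothesis of large slack is one whose counterexamples all reduce $W$ by little. The next lemma shows that the mere removal of such a hypothesis reduces $W$ noticeably.

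LEMMA 4. *For every $U\subseteq U_0$ and every element $h$,*

$$2W(U)\bigl(W(U)-W(U\setminus\{h\})\bigr)\ \ge\ s_U(h)^2 .$$

*Proof.* Write $\Delta(U)=W(U)-W(U\setminus\{h\})\ge0$. We use induction on $m=|U|$. If $h\notin U$, both sides are zero. So let $h\in U$ and $s=s_U(h)$. For $g\in U\setminus\{h\}$ choose a best set $z_g$ and put $U_g=U\setminus z_g$. From (1) we get

$$
mW(U)=s+\sum_{g\ne h}\bigl(1+W(U_g)\bigr),\qquad
mW(U\setminus\{h\})\le\sum_{g\ne h}\bigl(1+W(U_g\setminus\{h\})\bigr).
$$

Subtraction yields

$$m\Delta(U)\ge s+\sum_{g\ne h}\Delta(U_g).\tag{2}$$

Claim: $s_{U_g}(h)\ge s-s_U(g)$.

Proof: If $h\in z_g$, then $s\le s_U(z_g)=s_U(g)$ and the claim is clear. Otherwise let $z\ni h$. By Lemma 1(a),

$$1+W(U_g\setminus z)\ge W(U\setminus z)\ge W(U)+s-1 .$$

Subtracting $W(U_g)=W(U)+s_U(g)-1$ gives $s_{U_g}(z)\ge s-s_U(g)$. ∎ (Claim)

We combine Lemma 1(b), the induction hypothesis, the inequality $x^2\ge2sx-s^2$ and the claim to obtain

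$$2W(U)\Delta(U_g)\ge s_{U_g}(h)^2\ge s^2-2s\cdot s_U(g).$$

By Lemma 1(c), $\sum_{g\ne h}s_U(g)=W(U)-s$. Hence (2) implies

$$2mW(U)\Delta(U)\ge2sW(U)+(m-1)s^2-2s\bigl(W(U)-s\bigr)=(m+1)s^2 .$$

Division by $m$ proves the lemma. ∎

THEOREM 1. *Every optimal teacher for $L_\infty^+$ has length at most $E_\infty^+(c^*)^2\le TD(c^*)^2$.*

*Proof.* Consider a round after the first that begins with a hypothesis $h\ne c^*$ and the set $U$ of unrefuted elements. By Lemma 3 the teacher gives a best set $z$ for $h$. Let

$$d=W(U)-W(U\setminus z)=1-s_U(h).$$

Since $h\in z$, Lemmas 1(b) and 4 give $2W(U)\,d\ge(1-d)^2$. This is equivalent to

$$\bigl(1+W(U)\bigr)^2-\bigl(1+W(U\setminus z)\bigr)^2\ge1 .$$

After the first round, $(1+W)^2$ equals $E_\infty^+(c^*)^2$. It falls by at least one in every further round until the target is reached, and it is never less than one. ∎

COROLLARY 2. *Fix $k$. Given the matrix of a class and a target with $TD(c^*)\le k$, the value $E_\infty^+(c^*)$ and an optimal teacher can be computed in polynomial time.*

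*Proof.* By Theorem 1 and Lemma 3, it suffices to optimize over teachers that refute every wrong hypothesis and have length at most $k^2$. Their states consist of a hypothesis and a set of at most $k^2$ examples. Backward induction over these polynomially many states finds the optimum. ∎

Without feedback the length is linear.

FACT 3. *Every optimal teacher for $L_\infty^-$ has length at most $2\,TD(c^*)-1$.*

*Proof.* The examples form a fixed sequence. By the representation in the proof of Lemma 3, the hypothesis after each round is uniform among the consistent concepts. So it is wrong with probability zero or at least $1/2$. A teacher of length $\ell$ therefore has expected teaching time at least $1+(\ell-1)/2$. For an optimal teacher this is at most $TD(c^*)$. ∎

## 4. Hypotheses without Useful Counterexamples

We now construct many elements for which every covering set makes almost no progress.

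LEMMA 5. *For every sufficiently large $k$ there is a set system with element set $G$ that has a cover of size at most $k/12$ and contains distinct elements $h_1,\dots,h_a$, where $a=\Theta(k/\log^2k)$, with the following property. Let $G_j=G\setminus\{h_1,\dots,h_j\}$. Then for all $j\in[1,a]$ and all sets $z\ni h_j$,*

$$W(G_{j-1}\setminus z)\ge W(G_{j-1})-\frac1{4a}.$$

Intuitively, every set containing $h_j$ is a bet on the outcomes of many random choices. Once the outcomes are known, a correct bet can replace a set that has to be bought anyway, so $h_j$ is covered almost for free. A bet placed at the start is almost surely wrong, and forcing the outcomes to agree with it costs more than it saves.

*Proof.* Let $\lambda$ be a sufficiently large constant and let $k$ be large in terms of $\lambda$. The constants in the error estimates below do not depend on $\lambda$. Put

$$
L=4\lceil\lambda\ln k\rceil,\quad v=\Bigl\lfloor\frac{k}{54L^3}\Bigr\rfloor,\quad u=\frac{3Lv}2,\quad n=\frac{9L^2v}4,\quad a=\Bigl\lfloor\frac n{8L}\Bigr\rfloor,
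$$

$$
\gamma=\frac1{3u}=\frac L{2n},\qquad \tau=\frac1{10n},\qquad J=\lceil\log_2k\rceil .
$$

Then $n=\Theta(k/\log k)$ and $a=\Theta(k/\log^2k)$.

**Grids.** There are $n$ disjoint *grids* of $L\times L$ cells. Let $\omega_i=1$ for $i\le L/2$ and $\omega_i=2$ otherwise. Cell $(i,i')$ consists of $v\omega_i\omega_{i'}$ elements, so a grid has $n$ elements. Its rows and columns are called *lines*, and "row" and "column" are the two *directions*. A line has $u$ or $2u$ grid elements. A grid element *favors* a direction if its line in that direction has more grid elements than its other line. Each direction is favored by a fraction $2/9$ of the grid.

**Blocks.** There are $a$ disjoint *blocks*. Block $j$ consists of the *special element* $h_j$ and $L$ disjoint *slots*. A slot consists of $n$ *plain elements* and $2n$ *marks*, one for each pair $(\Gamma,d)$ of a grid and a direction.

**Sets.** There are three kinds.

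1. Every line is a set. A line of direction $d$ in grid $\Gamma$ additionally contains the mark $(\Gamma,d)$ of every slot.
2. Every slot is a set.
3. Let $\sigma$ be a slot of block $j$, and let $x$ consist of $n/2$ marks of $\sigma$ that belong to distinct grids. Then $\{h_j\}\cup(\sigma\setminus x)$ is a set, called a *bet on $\sigma$*.

The slots and bets of a block are its *own sets*. They contain no elements outside the block. All rows, all slots and one bet per block form a cover of size at most $2nL\le k/12$.

We call a policy *lazy* if it satisfies two conditions. First, it buys one set containing the arriving element when that element is uncovered, and nothing otherwise. Second, it buys no bet in a block whose special element is already covered or removed. In such a block a slot is at least as good as any bet on it, by Lemma 1(b). Hence there is a lazy policy $\pi$ that always buys a best set and is thus optimal from every starting point.

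Fix $j$. A *state* is a collection of sets bought, starting from $G_{j-1}$, with at most one bet per block. The value $W$ of a state is that of its uncovered elements. Whenever we start the process in a state, time starts at zero.

A grid is *touched* if one of its lines has been bought. A slot is *closed* if it has been bought, *pending* if it is not closed but a bet on it has been bought, and *untouched* otherwise. Regret on a grid is defined as in Lemma 2, with $\mathcal Y$ the family of its lines.

Claim A: *Suppose that a lazy policy buys a line of direction $d$ in grid $\Gamma$.*

(i) *If $\Gamma$ is touched and all lines bought in it so far have the other direction, then the regret on $\Gamma$ is at least $1/2$.*

(ii) *If $\Gamma$ is not touched, and the arriving element lies outside $\Gamma$ or favors the other direction, then the regret on $\Gamma$ is at least $\gamma$.*

*Proof.* Let $V$ be a union of cells of $\Gamma$ whose smallest cover has size $c\le L$. With probability at least $1-L^2/v$, every cell of $V$ has an element that arrives before the target. Hence $c-1/4\le W(V)\le c$.

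For (i), assume by symmetry that the uncovered part consists of $\ell<L$ full rows and that a column is bought. If $\ell=0$, the regret is one. Otherwise the smallest cover has size $\ell$ both before and after the purchase, so the column has slack at least $3/4$. Every remaining row, and hence every element, has slack at most $1/4$. This proves (i).

It also shows that, once a row has been bought, buying only rows is optimal. A row with $w$ grid elements is then bought with probability $w/(w+1)$. The same holds for columns. So there is a number $F$ such that $W(\Gamma\setminus z)=F-w/(w+1)$ for every line $z$ with $w$ grid elements.

Buying the shorter line through the arriving element thus has regret $\frac1{u+1}-\frac1{2u+1}\ge\gamma$. If the arriving element lies outside $\Gamma$, the regret is at least $\frac1{2u+1}\ge\gamma$ by Lemma 1(a). ∎ (Claim A)

Claim B: *Consider a state and a block with $m$ slots that are not closed. If its special element is present and uncovered, assume that at least $L/3$ of its slots are untouched. However a policy serves the grids, it can serve this block with at most $m+4/n$ of the block's own sets in expectation.*

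*Proof.* When an uncovered element of a slot $\sigma$ arrives, proceed as follows. If the special element is uncovered and at least $n/2$ grids are touched, buy a bet on $\sigma$ whose omitted marks are already covered by lines. Otherwise buy $\sigma$. In both cases $\sigma$ is now completely covered. If the special element arrives uncovered, buy any bet of the block.

The cost is at most $m$, plus one if this last case occurs. It does not occur if the following three events hold.

* At least $n/2$ grids are touched initially or have an arrival by time $1/n$. An untouched grid has such an arrival with probability $1-e^{-1}>0.6$, so this fails with probability $e^{-\Omega(n)}$.
* Some untouched slot has no arrival by time $1/n$ and a plain arrival by time $2/n$. Each does so independently with probability at least $e^{-3}(1-e^{-1})>0.03$, so this fails with probability at most $0.97^{L/3}\le1/n$.
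* The special element does not arrive by time $2/n$. This fails with probability at most $2/n$. ∎ (Claim B)

For a lazy policy, let $Y$ be the total regret summed over all grids, and let $Y_0$ be the part incurred by time $\tau$. A single step contributes at most one to $Y$.

Claim C: *Start a lazy policy in a state with at most $n/4$ touched grids, and let $\sigma$ be a pending slot. Then*

$$\Pr[\sigma\text{ is never closed}]\le\Pr[Y_0\ge L/800]+O\Bigl(\frac{1+\mathbb E[Y]}n\Bigr).$$

*Proof.* Call an uncovered mark $(\Gamma,d)$ of $\sigma$ *stranded* if $\Gamma$ is touched. All lines bought in $\Gamma$ then have the direction other than $d$.

Among the marks omitted by the bet on $\sigma$, at least $n/4$ belong to grids that are not touched initially. Call such a mark $(\Gamma,d)$ *adverse* if the first element of $\Gamma$ arrives by time $\tau$ and favors the direction other than $d$. These events are independent and have probability $\frac29(1-e^{-0.1})>0.021$. So, except with probability $O(1/n)$, there are at least $n/200$ adverse marks and the target arrives after time $\tau$.

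Suppose in addition that $Y_0<L/800$ and that $\sigma$ is never closed. Fewer than $L/(800\gamma)=n/400$ grids have regret at least $\gamma$ by time $\tau$. By Claim A, an adverse mark of any other grid is stranded at time $\tau$. Hence at least $n/400$ marks are stranded at that time.

Let $Z\le2Y$ be the number of purchases of the kind in Claim A(i). Unless $\sigma$ is bought, a stranded mark can be covered only by such a purchase, and each of them covers at most one mark of $\sigma$. Therefore one of the following happens.

* We have $Z\ge n/800$. This has probability at most $1600\,\mathbb E[Y]/n$.
* The target arrives while at least $n/800$ marks are stranded.

Whenever at least $n/800$ marks are stranded, the next arrival is at most $800/n$ times as likely to be the target as to be a stranded mark. A stranded mark arrives at most $1+Z$ times in the whole process. Summing over all arrivals, the second event has probability at most $800(1+2\mathbb E[Y])/n$. ∎ (Claim C)

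Call a state *early* if at most $n/4$ grids are touched, at most $J+2$ slots are pending, and every block with an uncovered special element has at least $L/3$ untouched slots. Let $\Phi$ be the number of slots that are not closed, plus the sum of the $W$-values of the uncovered parts of the grids.

Claim D: *In every early state $|W-\Phi|\le1/4$. If $\pi$ is started there, then $\mathbb E[Y]\le1$.*

*Proof.* Serving each grid without regret and each block by Claim B shows that $W\le\Phi+4a/n\le\Phi+1/4$.

Now consider $\pi$. By Lemma 2, the expected number of lines it buys is the grid part of $\Phi$ plus $\mathbb E[Y]$.

An untouched slot has a plain arrival before the target with probability $1-1/(n+1)$. In that case $\pi$ buys the slot or a bet on it. There are at most $n/8$ slots, so the expected number of untouched slots that never receive a purchase is at most $1/8$.

By Claim C and Markov's inequality, the expected number of pending slots that are never closed is at most

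$$(J+2)\Bigl(\frac{800\,\mathbb E[Y]}L+O\Bigl(\frac{1+\mathbb E[Y]}n\Bigr)\Bigr)\le\frac{\mathbb E[Y]}2+\frac18 .$$

Altogether $W\ge\Phi-1/4+\mathbb E[Y]/2$. Together with the upper bound, this gives both statements. ∎ (Claim D)

The sets containing $h_j$ are the bets of block $j$. Let $z$ be one of them, say a bet on $\sigma$. From now on we start $\pi$ in the state in which only $z$ has been bought. This state is early.

Claim E: $\Pr[Y_0\ge L/800]=O(1/n)$.

*Proof.* Let $Y^*$ be the regret on the grids up to and including the first step that leads to a state that is not early, or up to the end if there is no such step. From an early state, a further regret of at least two has probability at most $1/2$ by Claim D. Since a step adds at most one, we get $\Pr[Y^*\ge3i]\le2^{-i}$ for all integers $i\ge0$. Hence $Y^*<L/800$ except with probability $1/n$.

Except with probability $O(1/n)$, the arrivals up to time $\tau$ also have the following properties.

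* They meet at most $n/8$ grids. Each grid is met with probability at most $0.1$, so Hoeffding's inequality applies.
* They meet at most $L/2$ slots of each block. Each slot is met with probability at most $0.3$, so this fails with probability at most $a\,e^{-0.08L}$.
* They include at most $J$ special elements. This fails with probability at most $(a\tau)^J\le2^{-J}$.

Assume all of this. We show by induction over the steps up to time $\tau$ that the state remains early and that $\pi$ buys bets only when special elements arrive.

Consider such a step. By Claim A(ii), at most $n/8+Y^*/\gamma\le n/4$ grids are touched after it. In a block whose special element is uncovered, only slots with an arrival have received a purchase, so at least $L/2$ slots are untouched. Before the step, at most $J+1$ slots are pending.

Suppose that an element of a slot $\sigma'$ arrives and $\pi$ buys a bet on $\sigma'$. The resulting state is early, and so is the state obtained by buying $\sigma'$ instead. The value of $\Phi$ in the second state is smaller by one. By Claim D its value of $W$ is smaller as well, contradicting the optimality of $\pi$. So at most $J+1$ slots are pending after the step, too, and the induction is complete.

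It follows that $Y_0\le Y^*<L/800$. ∎ (Claim E)

By Claims C, D and E, the policy $\pi$ closes $\sigma$ with probability $1-O(1/n)$. Each other slot of block $j$ receives a purchase with probability at least $1-1/(n+1)$. So $\pi$ buys at least $L-(L+O(1))/n$ of the own sets of block $j$ in expectation.

We turn $\pi$ into a policy for $G_{j-1}$. It simulates $\pi$ on the arrivals from $G_{j-1}\setminus z$ and copies all purchases except those of the own sets of block $j$. This serves every element outside block $j$. Block $j$ itself is served by Claim B, at expected cost at most $L+4/n$. Therefore

$$W(G_{j-1})-W(G_{j-1}\setminus z)\le\frac{L+O(1)}n\le\frac{2L}n\le\frac1{4a}.$$

This proves Lemma 5. ∎

## 5. The Lower Bound

THEOREM 4. *There is a constant $\beta>0$ such that, for every sufficiently large $k$, there are a finite class $\mathcal C$ and a target $c^*\in\mathcal C$ with $TD(c^*)\le k$ for which every optimal teacher for $L_\infty^+$ has length at least $\beta k^2/\log^2k$.*

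The long run has $\Theta(k)$ phases. In each phase the learner goes through fresh copies of $h_1,\dots,h_a$. Each copy has a counterexample, its *lure*, that is only slightly more useful than all the others. An optimal teacher must take every lure.

*Proof.* Take $G$ and $a$ from Lemma 5, and let $R=\lfloor k/12\rfloor$ and $\varepsilon=1/(2a)$. Lemmas 5 and 1(b) imply

$$W(G_a)\ge W(G_0)-1/4.\tag{3}$$

**Light elements.** Replace each $h_j$ by $R$ copies $h_j^1,\dots,h_j^R$, both in $G$ and in every set containing it. Add elements $f_1,\dots,f_{8R}$ and disjoint groups $F_1,\dots,F_a$ of $2a-1$ new elements each. All elements so far are called *light*. Add the following sets:

* the *lures* $y_j^i=\{h_j^i\}$ and the sets $q_j^i=\{h_j^{i'}\mid i'\ne i\}$, for $i\in[1,R]$ and $j\in[1,a]$;
* the groups $F_j$, for $j\in[1,a]$;
* the sets $e_l=\{f_l\}$, for $l\in[1,8R]$;
* empty sets $o_1,\dots,o_{2R}$.

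Let $\mathcal Z$ be the resulting family. For $T\subseteq\mathcal Z$, let $W_0(T)$ be the $W$-value of the light elements not covered by $T$.

We say that $T$ *fulfills plan $i$*, where $i\in[1,R]$, if it contains

$$q_1^i,\dots,q_a^i,\qquad e_1,\dots,e_{8i},\qquad o_1,\dots,o_{2(R-i)},$$

and, for each $j$, at least one of $F_j$ and $y_j^i$. For $S\subseteq\mathcal Z$ put

$$
P_i(S)=\min\{\,|T\setminus S|+W_0(T)\mid T\supseteq S\text{ fulfills plan }i\,\},\qquad P(S)=\min_iP_i(S).
$$

Clearly $P_i(S)\le1+P_i(S\cup\{z\})$ for every set $z$.

**Heavy elements.** For every $T\subseteq\mathcal Z$ that fulfills no plan, add $H$ new elements and put them into exactly the sets outside $T$. Since supersets of a fulfilling family are fulfilling, a family covers all these *heavy* elements iff it fulfills some plan. Let $W_H(S)$ be the $W$-value of all elements not covered by $S$.

Claim A: *For every $S\subseteq\mathcal Z$, $W_H(S)\to P(S)$ as $H\to\infty$.*

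*Proof.* Lemma 1(a) gives $W_H(S)\le P(S)$. For the converse we use downward induction on $|S|$. If $S$ fulfills a plan, then $W_H(S)=W_0(S)\ge P(S)$. Otherwise at least $H$ elements are uncovered, and (1) gives

$$W_H(S)\ge\frac H{H+1}\Bigl(1+\min_{z\notin S}W_H(S\cup\{z\})\Bigr).$$

By induction the right-hand side tends to $1+\min_{z\notin S}P(S\cup\{z\})\ge P(S)$. ∎ (Claim A)

For $p\in[1,R]$ and $0\le j\le a$, let $S_{p,j}$ consist of $e_1,\dots,e_{8p}$, all lures with upper index less than $p$, and $y_1^p,\dots,y_j^p$.

Claim B: *Let $j<a$, and let $z\ne y_{j+1}^p$ be a set containing $h_{j+1}^p$. Then*

$$P(S_{p,j}\cup\{z\})\ge P(S_{p,j+1})+\frac1{4a}.$$

*Proof.* We first compute $P_i(S)$ for $S=S_{p,j}$ and any $0\le j\le a$. Let $j_i$ be the number of lures in $S$ with upper index $i$.

By Lemma 1(a), it never helps to add a set that plan $i$ does not require. For $j'>j_i$, adding $F_{j'}$ is at least as good as adding $y_{j'}^i$. Indeed, the former lowers $W_0$ by $1-\varepsilon\ge1/2$, and the latter lowers it by at most $1/2$.

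After these additions, the uncovered light elements form a copy of $G_{j_i}$, the groups $F_1,\dots,F_{j_i}$, and $8(R-\max\{i,p\})$ of the elements $f_l$. No set meets two of these parts. On the copy of $G_{j_i}$, each new set is empty or a singleton, which does not affect $W$. By additivity,

$$
\begin{aligned}
P_i(S)&=a+8\max\{i-p,0\}+2(R-i)+(a-j_i)\\
&\qquad+W(G_{j_i})+j_i(1-\varepsilon)+4\bigl(R-\max\{i,p\}\bigr)\\
&=2a+6(R-p)+2|i-p|-j_i\varepsilon+W(G_{j_i}).
\end{aligned}\tag{4}
$$

Now let $j<a$. From (4) and Lemma 1(b) we get

$$P(S_{p,j+1})\le P_p(S_{p,j+1})\le P_p(S)-\varepsilon .$$

The set $z$ either comes from the system of Lemma 5 or is $q_{j+1}^i$ with $i\ne p$. In neither case does it occur in plan $p$. So $P_p(S\cup\{z\})$ is given by (4), with $G_j$ replaced by its part outside $z$. By Lemmas 5 and 1(b),

$$P_p(S\cup\{z\})\ge P_p(S)-\frac1{4a}.$$

For $i\ne p$, we use (3), (4) and $a\varepsilon=1/2$ to obtain

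$$P_i(S\cup\{z\})\ge P_i(S)-1\ge P_p(S)+2-\frac12-\frac14-1>P_p(S).$$

Since $\varepsilon-\frac1{4a}=\frac1{4a}$, the claim follows. ∎ (Claim B)

Fix $H$ so large that $|W_H(S)-P(S)|<1/(8a)$ for all $S$. Then, after $S_{p,j}$ has been bought, $y_{j+1}^p$ is the unique best set for $h_{j+1}^p$.

**The concept class.** Add a set $Q$ that consists of new elements and is larger than every other set. Then add a singleton set for every element other than the $f_l$. The singletons do not change $W$. The lures remain the unique best sets, because the new singleton of $h_{j+1}^p$ is contained in a set $z$ to which Claim B applies.

Let the instance space $X$ be the family of all sets, and let $c^*=X$. For each element $g$, include the concept $\{z\in X\mid g\notin z\}$. The singletons and the sets $e_l$ make these concepts distinct from one another and from $c^*$. The set system of this class is the one we have constructed.

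A teaching set is formed by $Q$, the cover from Lemma 5, and all sets $q_j^1$, $F_j$, $e_l$ and $o_l$. It covers the heavy elements because it fulfills plan 1. Hence

$$TD(c^*)\le1+\frac k{12}+2a+10R\le k .$$

**The long run.** Consider any optimal teacher. By additivity, removing $Q$ lowers $W$ by $|Q|/(|Q|+1)$. By Lemma 1(a), every other set lowers it by less. So the teacher starts with $Q$ by Lemma 3.

For $p=1,\dots,R$ in turn, let the learner draw the hypotheses

$$f_{8p-7},\dots,f_{8p},\ h_1^p,\dots,h_a^p .$$

By Lemma 3, the teacher must answer $f_l$ with $e_l$, the only set containing it. It must answer $h_j^p$ with the unique best set $y_j^p$. Each listed hypothesis is still consistent when it is to be drawn, so this run has positive probability. It has more than $Ra=\Omega(k^2/\log^2k)$ rounds. ∎

## 6. Conclusions and Future Work

For the infinite-memory learner with feedback and targets of teaching dimension at most $k$, the largest length that optimality can force lies between $\Omega(k^2/\log^2k)$ and $k^2$. Thus the bound $|X|$ in Fact 6 of [1] can be replaced by $\min\{|X|,k^2\}$, and the exponent two cannot be lowered. It remains open whether a logarithmic factor is needed. Our classes are very large, and we do not know whether classes of size polynomial in $k$ can behave in the same way.

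The lower bound depends on exact optimality. From every state, an optimal teacher needs at most $k$ further rounds on average, so it is still running after $2ki$ rounds with probability at most $2^{-i}$. Switching to a smallest teaching set at that point gives length at most $(2i+1)k$ and adds at most $k2^{-i}$ to the expected teaching time. The precise trade-off between length and expected teaching time is a natural next question.
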